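# Convex Path Integral Diffusion: Added Confinement Can Advance the Choice of a Class, but Not of a Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic Path Integral Diffusion (H-PID) grows a sample from the origin inside the potential $\beta|x|^2/2$, and commits to its outcome before the final time. We ask whether adding a convex term to the potential can make it commit sooner. **Which sample:** it cannot. For every finite target and at every time, the probability of naming the final sample and the information about it are largest for the harmonic potential. **Which of two classes:** it can. Once a zero coordinate is appended to the data, the supremum of the accuracy over all time-dependent convex additions is given by an explicit optimization over 1-Lipschitz functions. For equally likely classes with finite means, its initial growth is set by their Wasserstein-1 distance, whereas the harmonic growth is set by the distance between their means. **The dividing line:** a continuous criterion on the posterior weights is never improved by a convex addition if and only if its homogeneous extension is submodular.

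## Extended Abstract

Behjoo and Chertkov [1] express the optimal control of Path Integral Diffusion (PID) through Green functions for a general potential, and then study the harmonic case. We compare the harmonic potential with all potentials that are at least as convex, although their Green functions are not explicit.

Two facts drive the comparison. A convex addition can only bring the drifts toward different samples closer together. Conversely, given spare coordinates, a convex addition can make the sampler behave as if the data had been passed through any prescribed contraction.

Contracting the data makes samples harder to tell apart, but it can gather a class into one point. For two centered isotropic Gaussian classes with different fixed variances in $\mathbb R^d$, harmonic accuracy stays at chance for $t\ll d^{-1/2}$. With one spare coordinate, a convex potential reveals the class at $t$ of order $d^{-1}$.

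## Why, What, How, and What Not

***Why:*** The experiments of [1] show a dynamic transition in the weighted state, with a timing that depends on $\beta$. They relate it to *speciation* (choosing a class) and to *collapse* (choosing a training sample), in the sense of [2]. The same paper proposes the potential as a design tool. It is then natural to ask what the shape of the potential can do to these two transitions.

***What:*** We fix a lower bound $\beta$ on the curvature of the potential and optimize over everything else. Some such bound is needed, since negative stiffness can speed up the process at will [4].

***How:*** Upper bounds come from a dynamic Slepian argument for the posterior weights. Lower bounds come from short, strong pulses of the potential just before $t=1$, which act as proximal maps.

***What Not:*** We do not optimize the control cost. The nearly optimal potentials are stiff and are built from the labelled data. We set the force and gauge terms of [1] to zero, and we do not determine the optimum for three or more classes.

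## I. Theoretical Contributions

### A. Setting

Fix $\beta>-\pi^2$ and put

$$q(t)=\frac{\sinh((1-t)\sqrt\beta)}{\sqrt\beta},\qquad s(t)=\int_0^t\frac{dr}{q(r)^2}=\frac{q(1-t)}{q(0)q(t)},$$

with $q(t)=1-t$ when $\beta=0$. The harmonic bridge from $0$ to $y\in\mathbb R^D$, with law $P_y^\beta$, is

$$x(t)=q(t)\big(s(t)\,y+B_{s(t)}\big),\tag{1}$$

where $B$ is a standard Brownian motion. Thus $x(t)$ is a Gaussian observation of $y$. Its signal-to-noise ratio $s(t)$ increases from $0$ to $\infty$.

Call $V$ **$\beta$-convex** if $V(t,x)=\beta|x|^2/2+W(t,x)$, where $W$ is locally Lipschitz on $[0,1]\times\mathbb R^D$ and convex in $x$. Then $W\ge-C(1+|x|)$, so for a target law $\mu$ we can define

$$P_y^V(dx)\propto e^{-\int_0^1W(t,x(t))dt}\,P_y^\beta(dx),\qquad P^V=\int P_y^V\,\mu(dy).\tag{2}$$

This is the PID of [1]: it has unit noise and drift $\nabla_x\log\int\mu(dy)\,G_-(t;x;y)/G_+(1;y;0)$. A superscript $\beta$ always means $W=0$.

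Let $\mathcal F_t$ be generated by the path up to time $t$, and let $\|\cdot\|_t$ be the total variation distance on $\mathcal F_t$. Write $\Phi$ for the standard normal distribution function and $\gamma_h$ for the density of $N(0,hI)$. **Padding** means appending constant coordinates to the data. It does not change what the harmonic process reveals.

For a finite target $\mu=\sum_{i=1}^Sp_i\delta_{y_i}$, with distinct $y_i$ and $p_i>0$, the weights and the weighted state of [1] are

$$w_i(t)=P^V(x(1)=y_i\mid\mathcal F_t),\qquad \hat x(t)=\sum_iw_i(t)y_i .$$

A **criterion** is a continuous function $F$ on the simplex, extended to $[0,\infty)^S$ by $F(\lambda w)=\lambda F(w)$. It is **submodular** if $F(w\vee w')+F(w\wedge w')\le F(w)+F(w')$. For smooth $F$ this means $\partial_{ij}F\le0$ for $i\ne j$. Three submodular criteria measure collapse:

- $\max_iw_i$. Its mean is the best probability of naming the final sample.
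- The sum of the $k$ largest weights, $\int_0^\infty\min(k,\#\{i:w_i>r\})\,dr$. This allows a list of $k$ guesses.
- $\sum_iw_i\log w_i$, whose extension has $\partial_{ij}F=-1/\sum_kw_k$ for $i\neq j$. Its mean is the mutual information $I(x(t);x(1))$ minus the entropy of $p$.

### B. Results

Throughout, $t\in(0,1)$ and $s=s(t)$.

**Theorem 1 (collapse cannot be advanced).** Let $V$ be $\beta$-convex.

(a) For every finite target and every submodular criterion,
$$\mathbb E^VF(w(t))\le\mathbb E^\beta F(w(t)).\tag{3}$$

(b) For every target with finite second moment, $I^V(x(t);x(1))\le I^\beta(x(t);x(1))$.

(c) Suppose the target is finite and affinely spans the state space. Equality in (b) forces $W(r,\cdot)$ to be affine for all $r\le t$. In particular, (b) is then strict for every time-independent, non-affine $W$.

**Theorem 2 (contractions can be imitated).** Let $\mu$ be a probability measure on $\mathbb R^d$, let $T:\operatorname{supp}\mu\to\mathbb R^k$ be 1-Lipschitz, and let $\varepsilon>0$. There is a $\beta$-convex $V$ on $\mathbb R^{d+k}$ with

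$$\int\big\|P^V_{(y,0)}-P^\beta_{(0,T(y))}\big\|_t\,\mu(dy)\le\varepsilon.$$

If $\beta\ge0$, the same holds for a time-independent $\beta$-convex $V$ on $\mathbb R^{d+k+1}$, with end points $(y,0,L)$ and $(0,T(y),L)$ for a suitable constant $L$.

Next let $\mu=p_+\mu_++p_-\mu_-$. A label $\pm$ is drawn with probability $p_\pm$, then $y\sim\mu_\pm$, and then the path from $P_y^V$. Let $\mathrm{Acc}^V(t)$ be the best probability of guessing the label from $\mathcal F_t$.

**Theorem 3 (the fastest speciation).** Define

$$A^*(s)=\sup_{\phi\ \text{1-Lipschitz}}\Big\{p_+\!\int\Phi(\sqrt s\,\phi)\,d\mu_++p_-\!\int\Phi(-\sqrt s\,\phi)\,d\mu_-\Big\}.\tag{4}$$

(a) With or without padding, $\mathrm{Acc}^V(t)\le A^*(s)$ for every $\beta$-convex $V$.

(b) With one zero coordinate appended, $\sup_V\mathrm{Acc}^V(t)=A^*(s)$. For $\beta\ge0$, time-independent potentials approach the same value with two suitable constant coordinates.

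(c) If $p_\pm=\frac12$ and $\mu_\pm$ have finite means $m_\pm$, then as $t\to0$,

$$A^*(s)=\tfrac12+\sqrt{\tfrac{s}{8\pi}}\,\big(\mathsf W_1(\mu_+,\mu_-)+o(1)\big),\qquad \mathrm{Acc}^\beta(t)=\tfrac12+\sqrt{\tfrac{s}{8\pi}}\,\big(|m_+-m_-|+o(1)\big),$$

where $\mathsf W_1$ is the Wasserstein-1 distance.

**Theorem 4 (the dividing line).** Fix $\beta$ and $S\ge2$. A criterion satisfies (3) for all dimensions, all targets with $S$ atoms, all $\beta$-convex $V$ and all $t$ if and only if it is submodular.

A gain in speciation, though not necessarily the optimal one, needs neither padding nor pulses.

**Proposition 5.** Let $\beta=0$ and $p_\pm=\frac12$. Let $\mu_+\ne\mu_-$ be finitely supported laws on $\mathbb R^d$ with equal means. Then $\mathrm{Acc}^\beta(t)=\frac12+O(t)$. For some $a\in\mathbb R^d$ and $\varepsilon,c>0$, the potential $V(x)=\varepsilon e^{a\cdot x}$ gives $\mathrm{Acc}^V(t)\ge\frac12+c\sqrt t$ for all small $t$.

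## II. Theory: The Harmonic Potential Identifies the Sample First

### A. Removing $\beta$

Put $\tau=s/(1+s)$ and $1/c(t)=q(t)(1+s(t))=q(t)+q(1-t)/q(0)$. The function $c$ is smooth and positive on $[0,1]$, with $c(1)=1$ and $\tau'=c^2$. By (1), the substitution $\tilde x(\tau(t))=c(t)x(t)$ turns the harmonic bridge into a Brownian bridge with the same end point. It turns the weight in (2) into the weight of

$$\tilde W(\tau(t),\tilde x)=c(t)^{-2}\,W\big(t,\tilde x/c(t)\big).$$

This is a bijection between $\beta$-convex and $0$-convex potentials. It preserves the filtration and the signal-to-noise ratio. In the rest of this section we therefore take $\beta=0$ and $s(t)=t/(1-t)$.

### B. Green functions

With $b$ a Brownian bridge from $(t,x)$ to $(1,y)$, the backward Green function is

$$G(t,x;y)=\gamma_{1-t}(x-y)\,\mathbb E\,e^{-\int_t^1W(r,b(r))dr}.$$

It is positive. By Feynman–Kac and interior parabolic regularity, it is $C^{1,2}$ for $t<1$ and solves $\partial_tG+\frac12\Delta G=WG$. On $\mathcal F_t$, the density of $P_y^V$ with respect to Wiener measure is the martingale

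$$\rho_y(t)=e^{-\int_0^tW}\,\frac{G(t,x(t);y)}{G(0,0;y)},\qquad d\rho_y=\rho_y\,u_y\cdot dx,\qquad u_y=\nabla_x\log G(\cdot,\cdot\,;y).\tag{5}$$

Ratios of these densities depend only on $x(t)$, and hence so does $w(t)$.

**Lemma 6.** For $t<1$ and all $x,y,y'$,

$$-\nabla_x^2\log G(t,x;y)\succeq\frac{I}{1-t},\qquad |u_y(t,x)-u_{y'}(t,x)|\le\frac{|y-y'|}{1-t}.$$

These are versions of the bridge estimates of Conforti and von Renesse [5]. Appendix A proves them under our assumptions.

### C. Proof of Theorem 1(a)

Put $X_i=p_i\rho_{y_i}$ and $u_i=u_{y_i}$. By homogeneity,

$$\mathbb E^VF(w(t))=\mathbb E_{\rm Wiener}\,F(X(t)).\tag{6}$$

The same formula holds with any other dominating measure and the corresponding densities.

Call $F$ *regular* if it is smooth on $(0,\infty)^S$ and its derivatives of order at most two in the variables $\log w_i$ are bounded by $C\sum_iw_i$. Convolving any criterion with a smooth bump in these variables gives a regular criterion. This operation preserves submodularity. As the bump shrinks, the results converge pointwise to $F$ and stay below $C\sum_iw_i$ in absolute value. So we may assume that $F$ is regular.

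For vectors $z_1,\dots,z_S$, define

$$\mathcal L_zF=\frac12\sum_{i,j}w_iw_j\,(z_i\cdot z_j)\,\partial_{ij}F=-\frac14\sum_{i\ne j}w_iw_j\,|z_i-z_j|^2\,\partial_{ij}F.\tag{7}$$

The second form uses $\sum_jw_j\partial_{ij}F=0$, which follows from homogeneity. Define also

$$U_z(r,w)=\mathbb E\,F(w_1\ell_1,\dots,w_S\ell_S),\qquad \ell_i=e^{z_i\cdot B_r-r|z_i|^2/2}.$$

By (1) and the Cameron–Martin formula, $U_z(s,p)$ is the value of (6) for harmonic bridges ending at the points $z_i$. The function $U_z$ is homogeneous in $w$. It solves $\partial_rU_z=\mathcal L_zU_z$, by Itô's formula and because $\mathcal L_z$ commutes with scaling each coordinate. For submodular $F$ and $i\ne j$,

$$\partial_{ij}U_z=\mathbb E[\ell_i\ell_j\,\partial_{ij}F]\le0.$$

Consider $M(r)=U_y\big(s(t)-s(r),X(r)\big)$ for $r\le t$, under Wiener measure. By (5) and (7), its drift is

$$\mathcal L_uU_y-s'(r)\mathcal L_yU_y=\frac14\sum_{i\ne j}X_iX_j\Big(\frac{|y_i-y_j|^2}{(1-r)^2}-|u_i-u_j|^2\Big)\partial_{ij}U_y.\tag{8}$$

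Lemma 6 shows that this is nonpositive. Moreover $|M|\le C\sum_iX_i$, and $\sum_iX_i$ is a martingale on $[0,t]$. So $M$ is uniformly integrable over stopping times and is a true supermartingale. The inequality $\mathbb EM(t)\le M(0)$ is (3). ∎

### D. Two end points, and proof of Theorem 1(b)

**Lemma 7.** Let $E\in\mathcal F_t$ and $\alpha(y)=P_y^V(E)$. Either $\alpha\equiv0$, or $\alpha\equiv1$, or $\Phi^{-1}\circ\alpha$ is $\sqrt s$-Lipschitz.

*Proof.* By (5) the measures $P_y^V$ are equivalent on $\mathcal F_t$, so we may assume $0<\alpha<1$. Fix $y\ne y'$ and put

$$\delta=\sqrt s\,|y-y'|,\qquad \zeta=\Phi^{-1}(\alpha(y')),\qquad\lambda=e^{-\delta\zeta-\delta^2/2}.$$

Apply (3) to the uniform target on $\{y,y'\}$ and the submodular criterion $(w_1-\lambda w_2)_+$. With $g\sim N(0,1)$, this gives

$$\alpha(y)-\lambda\alpha(y')\le\mathbb E(\rho_y-\lambda\rho_{y'})_+\le\mathbb E\big(e^{\delta g-\delta^2/2}-\lambda\big)_+=\Phi(\zeta+\delta)-\lambda\Phi(\zeta).$$

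Hence $\alpha(y)\le\Phi(\zeta+\delta)$. ∎

For finite targets, Theorem 1(b) is (3) for the entropy criterion. For general $Y\sim\mu$, take finitely valued $Y_n\to Y$ in $L^2$. Lemma 7 gives $\|P_y^V-P_{y'}^V\|_t\le\sqrt s\,|y-y'|$, so the joint laws of $(x(t),x(1))$ converge weakly. By lower semicontinuity of relative entropy, $I^V\le\liminf I_n^V$.

On the harmonic side, with $g\sim N(0,I)$,

$$I^\beta=\tfrac s2\,\mathbb E|Y|^2-\mathrm{KL}\big(\sqrt s\,Y+g\,\|\,g\big).$$

The same semicontinuity gives $\limsup I_n^\beta\le I^\beta$. ∎

### E. Proof of Theorem 1(c)

The entropy criterion is regular, and it has $\partial_{ij}U_y<0$ for $i\ne j$. Equality forces (8) to vanish. Since $x(r)$ has full support,

$$|u_i-u_j|=\frac{|y_i-y_j|}{1-r}\quad\text{for all }0<r<t\text{ and all }x.\tag{9}$$

A function $\psi\in C^2(\mathbb R^D)$ with $|\nabla\psi|\equiv c>0$ is affine. Indeed, $\nabla^2\psi\,\nabla\psi=0$, so $\psi(x+\lambda e)=\psi(x)+c\lambda$ for $e=\nabla\psi(x)/c$ and all real $\lambda$. Letting $\lambda\to\pm\infty$ in $|\psi(x')-\psi(x+\lambda e)|\le c|x'-x-\lambda e|$ gives $\psi(x')=\psi(x)+c\,e\cdot(x'-x)$.

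Apply this to $g_i-g_1$, where $g_i=\log G(\cdot,\cdot\,;y_i)$. We find that $a_i(r)=u_i-u_1$ does not depend on $x$. By (9), the $u_i$ form a scaled isometric copy of the $y_i$, so the $a_i(r)$ span $\mathbb R^D$. Each $g_i$ solves

$$\partial_rg_i+\tfrac12\Delta g_i+\tfrac12|\nabla g_i|^2=W.\tag{10}$$

Subtracting the equation for $g_1$ and taking the gradient gives $a_i'=-\nabla^2g_1\,a_i$. By (9), $a_i\cdot a_i'=|a_i|^2/(1-r)$.

The matrix $H=-\nabla^2g_1-I/(1-r)$ therefore satisfies $a_i^{\top}Ha_i=0$ for every $i$. It is positive semidefinite by Lemma 6, so $H=0$. Thus $g_1+|x|^2/(2(1-r))$ is affine in $x$. The quadratic terms in (10) cancel, and $W(r,\cdot)$ is affine. ∎

## III. Theory: Convex Potentials Imitate Contractions

### A. A chain of proximal maps

For convex $f$, let $\operatorname{prox}_f(z)$ be the minimizer of $f(v)+|v-z|^2/2$. It is characterized by $z-v\in\partial f(v)$. For finite sets, the next lemma is in essence Goujon's construction [6]. We include a proof.

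**Lemma 8.** Let $K\subset\mathbb R^d$ be compact, let $T:K\to\mathbb R^k$ be 1-Lipschitz, and let $n\ge2$. There are convex Lipschitz functions $f_1,\dots,f_n$ on $\mathbb R^{d+k}$ such that, for all $y\in K$,

$$\operatorname{prox}_{f_n}\circ\dots\circ\operatorname{prox}_{f_1}(y,0)=\big(0,\ \cos^n(\tfrac{\pi}{2n})\,T(y)\big).$$

*Proof.* Let $\omega=\pi/(2n)$ and set

$$z_m(y)=\cos^m\!\omega\,\big(\cos(m\omega)\,y,\ \sin(m\omega)\,T(y)\big),$$

$$v_m(y)=z_{m-1}(y)-z_m(y)=\cos^{m-1}\!\omega\,\sin\omega\,\big(\sin(m\omega)\,y,\ -\cos(m\omega)\,T(y)\big).$$

Then $v_m(y)\cdot z_m(y')=\lambda_m\,\Gamma(y,y')$, where

$$\Gamma(y,y')=y\cdot y'-T(y)\cdot T(y'),\qquad \lambda_m=\cos^{2m-1}\!\omega\,\sin\omega\,\sin(m\omega)\cos(m\omega)\ge0.$$

Define $f_m(x)=\max_{y\in K}\big[v_m(y)\cdot x-\tfrac12\lambda_m\Gamma(y,y)\big]$. At $x=z_m(y')$ the bracket equals

$$\tfrac12\lambda_m\Big[\Gamma(y',y')-\big(|y-y'|^2-|T(y)-T(y')|^2\big)\Big].$$

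Since $T$ is 1-Lipschitz, this is maximal at $y=y'$. So $v_m(y')\in\partial f_m(z_m(y'))$, which says that $z_m(y')=\operatorname{prox}_{f_m}(z_{m-1}(y'))$. ∎

### B. Proof of Theorem 2

First take $\beta=0$. Choose a compact $K\subset\operatorname{supp}\mu$ with $\mu(K)\ge1-\varepsilon/4$. Since $\cos^n(\pi/2n)\to1$, we can choose $n$ so that the Brownian bridges to $z_n(y)$ and to $(0,T(y))$ are $\varepsilon/4$-close on $\mathcal F_t$ for all $y\in K$.

For $0<\delta_1<\dots<\delta_n<\delta_{n+1}:=1-t$, let $Q_z^m$ be the Brownian bridge from $0$ to $z$ reweighted by

$$R_m=\exp\Big(-\sum_{l=m+1}^n\frac{f_l(x(1-\delta_l))}{\delta_l}\Big).$$

Thus $Q^0$ contains all $n$ pulses and $Q^n$ contains none.

Fix $\delta_{m+1},\dots,\delta_n$ and put $t'=1-\delta_{m+1}\ge t$. On $\mathcal F_{t'}$, the density of $Q_z^{m-1}$ with respect to Wiener measure is proportional to

$$R_m\int\gamma_{\delta_{m+1}-\delta_m}\big(x(t')-v\big)\,\nu(dv),\qquad \nu(dv)\propto e^{-(f_m(v)+|v-z|^2/2)/\delta_m}\,dv,$$

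where $\nu$ is a probability measure. As $\delta_m\to0$, $\nu$ converges weakly to the point mass at $\operatorname{prox}_{f_m}(z)$. The integral therefore converges boundedly to $\gamma_{\delta_{m+1}}(x(t')-\operatorname{prox}_{f_m}(z))$. Since $R_m$ is Wiener integrable, dominated convergence gives

$$\big\|Q^{m-1}_{z_{m-1}(y)}-Q^m_{z_m(y)}\big\|_t\to0\qquad(y\in K).$$

This distance does not involve $\delta_1,\dots,\delta_{m-1}$. Choose $\delta_n,\delta_{n-1},\dots,\delta_1$ in that order, making its $\mu$-integral over $K$ at most $\varepsilon/(4n)$ at each step. Then $Q^0_{(y,0)}$ is within $3\varepsilon/4$, on average, of the bridge to $(0,T(y))$.

For general $\beta$, carry this out in the coordinates of Section II A. In the original coordinates the weight is $\exp(-\sum_m\tilde f_m(x(t_m)))$, with $t_m\in(t,1)$ and $\tilde f_m$ convex and Lipschitz. Mollifying changes $\tilde f_m$ by a uniformly small amount, so we may take it smooth. Finally set

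$$W(r,x)=\sum_m\chi_m(r)\tilde f_m(x),\tag{11}$$

where $\chi_m\ge0$ is a narrow smooth bump of unit mass at $t_m$. As the bumps narrow, the weights converge on every continuous path. They are dominated by $e^{C(1+\sup|x|)}$. So these last two changes can be made to cost at most $\varepsilon/4$.

The time-independent version is proved in Appendix B. ∎

## IV. Theory: Class Decisions and the Dividing Line

### A. Proof of Theorem 3

(a) Guessing $+$ on the event $E$ has accuracy $p_+\int\alpha\,d\mu_++p_-\int(1-\alpha)\,d\mu_-$, where $\alpha(y)=P_y^V(E)$. By Lemma 7, $\alpha=\Phi(\sqrt s\,\phi)$ with $\phi$ 1-Lipschitz. The cases $\alpha\equiv0$ and $\alpha\equiv1$ are limits of constant $\phi$.

(b) Apply Theorem 2 with $T=\phi$ and $k=1$, and guess $+$ when $x_{d+1}(t)>0$. By (1), this event has probability $\Phi(\sqrt s\,\phi(y))$ under $P^\beta_{(0,\phi(y))}$. So the accuracy is within $\varepsilon$ of the value of $\phi$ in (4).

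(c) Let $\nu=\mu_+-\mu_-$. Then $A^*(s)=\frac12+\frac12\sup_\phi\int\Phi(\sqrt s\,\phi)\,d\nu$. Recall the Kantorovich–Rubinstein formula $\mathsf W_1=\sup_\phi\int\phi\,d\nu$. The upper bound holds because $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz. The lower bound follows by dominated convergence for each fixed $\phi$.

In the harmonic case,

$$\mathrm{Acc}^\beta(t)-\tfrac12=\tfrac14\Big\|\int\gamma_1(\cdot-\sqrt s\,y)\,\nu(dy)\Big\|_{L^1}.$$

Translation of $\gamma_1$ is differentiable and Lipschitz in $L^1$. So the norm is $\sqrt s\,\|(m_+-m_-)\cdot\nabla\gamma_1\|_{L^1}+o(\sqrt s)$, and $\|v\cdot\nabla\gamma_1\|_{L^1}=|v|\sqrt{2/\pi}$. ∎

### B. Proof of Theorem 4

Sufficiency is Theorem 1(a). For necessity, note that (6) is continuous under $L^1$ convergence of the densities, since $F$ is continuous and $|F(w)|\le C\sum_iw_i$. Theorem 2 therefore gives, after padding,

$$\sup_V\mathbb E^VF(w(t))\ge U_z(s,p)\quad\text{whenever }|z_i-z_j|\le|y_i-y_j|\text{ for all }i,j.\tag{12}$$

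If (3) always holds, then $U_z(r,w)\le U_y(r,w)$ for all $r>0$ and, by homogeneity, all $w\in(0,\infty)^S$. This inequality survives convolution in the variables $\log w_i$. So it holds for each regular approximation $\tilde F$ of $F$. Differentiating at $r=0$ gives $\mathcal L_z\tilde F\le\mathcal L_y\tilde F$.

Take the $y_l$ orthonormal and fix $i\ne j$. Put $z_j=y_i$, and $z_l=y_l$ for $l\ne j$. Only the distance between points $i$ and $j$ changes, so by (7),

$$0\ge\mathcal L_z\tilde F-\mathcal L_y\tilde F=w_iw_j\,\partial_{ij}\tilde F.$$

Each $\tilde F$ is thus submodular, and so is their pointwise limit $F$. ∎

### C. Proof of Proposition 5

With $\nu=\mu_+-\mu_-$, we have $\mathrm{Acc}^V(t)-\frac12=\frac14\mathbb E\big|\int\rho_y(t)\,\nu(dy)\big|$. For the harmonic process, use the bridge to $0$ as the reference measure. The second moment of the integral is then $\iint e^{s\,y\cdot y'}\nu(dy)\nu(dy')=O(s^2)$, because $\nu$ has zero mass and zero mean. This proves the first claim.

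For $V=\varepsilon e^{a\cdot x}$, differentiating the bridge formula for $G$ gives

$$u_y(0,0)=y-\varepsilon\,a\,\big(h_a(y)+o(1)\big)\quad(\varepsilon\to0),\qquad h_a(y)=\int_0^1(1-r)\,e^{r\,a\cdot y+r(1-r)|a|^2/2}\,dr.$$

Let $k$ be the least degree for which $\int(b\cdot y)^k\,d\nu\ne0$ for some $b$. For $a=\lambda b$, the integral $\int h_a\,d\nu$ is a nonzero multiple of $\lambda^k$, up to $O(\lambda^{k+1})$. Choosing $\lambda$ and then $\varepsilon$ small, we get $v:=\int u_y(0,0)\,\nu(dy)\ne0$.

By (5), $t^{-1/2}\int\rho_y(t)\,\nu(dy)$ converges in law to $N(0,|v|^2)$ as $t\to0$. Fatou's lemma gives the second claim. ∎

## V. Examples

For $p_\pm=\frac12$ and any coupling $(Y_+,Y_-)$ of the classes, the inequality $\frac12(\Phi(a)+\Phi(-b))\le\Phi(|a-b|/2)$ gives

$$A^*(s)\le\mathbb E\,\Phi\big(\sqrt s\,|Y_+-Y_-|/2\big).\tag{13}$$

The first three examples use one zero coordinate.

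### A. Parity

Let the target be uniform on $\{\pm1\}^d$, labelled by $\prod_ky_k$. The label itself is 1-Lipschitz on the cube. Flipping one coordinate couples the classes at distance $2$. The harmonic posterior is a product measure. Hence

$$\sup_V\mathrm{Acc}^V(t)=\Phi(\sqrt s),\qquad \mathrm{Acc}^\beta(t)=\tfrac12+\tfrac12\big(2\Phi(\sqrt s)-1\big)^d.$$

Convex potentials can reveal the parity of $d$ bits essentially as fast as H-PID reveals one bit. To reach accuracy $3/4$, H-PID needs $s\sim2\log d$. With a convex potential, $s=0.46$ suffices in every dimension.

### B. Two Gaussian classes with the same mean

Let $\mu_\pm=N(0,\sigma_\pm^2I_d)$ be equally likely, with fixed $\sigma_+>\sigma_->0$. Use $\phi(y)=|y|-\sqrt d\,(\sigma_++\sigma_-)/2$ in (4) and the coupling $Y_\pm=\sigma_\pm g$ in (13). As $d\to\infty$,

$$A^*(\kappa/d)\to\Phi\big(\sqrt\kappa\,(\sigma_+-\sigma_-)/2\big).$$

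The harmonic observations have laws $N(0,(1+s\sigma_\pm^2)I_d)$, whose relative entropy is $O(ds^2)$. So $\mathrm{Acc}^\beta\to\frac12$ whenever $s=o(d^{-1/2})$. Since $s(t)\sim t/q(0)^2$ for small $t$, speciation is advanced by a factor of order at least $\sqrt d$.

### C. The order parameter

The mean auto-correlation of the weighted state is $\mathbb E[\hat x(t)\cdot x(1)]=\mathbb E|\hat x(t)|^2$. It corresponds to the criterion $F(w)=|\sum_iw_iy_i|^2$, for which (7) gives $\mathcal L_zF(p)=\|\mathrm{Cov}(y,z)\|_{\rm HS}^2$.

Take a positive integer $R$ and $n=4R^4$. Put mass $\frac12$ at $0$ and mass $\frac1{4n}$ at each point $e_0\pm Re_j$, $1\le j\le n$. The harmonic auto-correlation rises by $s/8+o(s)$.

By (12) with $z=|y|$, convex potentials make it rise by at least $(1+R^2)s/16+o(s)$. So there is no target-independent bound on how much convexity can accelerate the early growth of the order parameter of [1].

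### D. Quadratic potentials give no gain

Let $V$ be $\beta$-convex and quadratic in $x$, possibly anisotropic and time-dependent. Given $y$, the state $x(t)$ has law $N(Ay+b,\Sigma)$, and Lemma 7 forces $AA^\top\preceq s\Sigma$. This observation can be simulated from $\sqrt s\,y+g$ by an affine map and added noise. It therefore cannot improve any decision, so the gains above require non-quadratic potentials.

## VI. Related Recent Developments

### A. Potentials in Path Integral Diffusion

AdaPID [3] tunes a time-dependent stiffness numerically, with speciation timing among its objectives. Chertkov [4] proves that every isotropic harmonic protocol is a time change of stochastic localization, so such protocols cannot reorder decisions. Anisotropic protocols give a matrix-valued clock. Formula (1) is the constant-stiffness case of that time change.

These works concern quadratic potentials. Theorems 1–4 cover all potentials with a given curvature bound, and Section V shows that this class can do strictly more than its quadratic members.

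### B. Bridges and Gaussian comparison

Conforti and von Renesse [5] characterize convexity of the potential by gradient estimates and couplings for bridges. Lemma 6 belongs to that theory.

The sign condition on mixed derivatives is that of the Slepian–Kahane inequality [7]. Running one model's value function along the paths of another is familiar from volatility comparison [8].

Aishwarya and Li [9] prove that contracting the input of a Gaussian channel cannot increase the Shannon or Rényi entropy of its output. Theorem 1 treats non-Gaussian channels, in which the contraction depends on time and on the state. Theorems 1(b) and 2 together recover the Shannon case of [9] for inputs of finite variance.

The two-point bound of Lemma 7 can also be obtained from Lemma 6 and the Gaussian privacy bound of Gopi, Lee and Liu [10]. For additive Gaussian noise, it is the Lipschitz property used in randomized smoothing [11].

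### C. Proximal factorization

Making a contraction continuous in a larger space is classical; see Alexander [12]. Goujon [6] interpolates finite 1-Lipschitz data by chains of proximal maps in a lifted space, in order to construct neural networks.

What is added here is the realization of such chains by a single bridge potential, the comparison theorem with its equality case, and the exact answers in Theorems 3 and 4.

## VII. Conclusions & Path Forward

Among potentials with curvature at least $\beta$, the harmonic one is the fastest at identifying the final sample. It can be far from the fastest at identifying a class. For two classes and one spare coordinate, the best possible accuracy is (4). Submodularity decides which criteria can never be improved.

Three questions remain open:

1. For three or more classes, do fixed contractions already give the optimum over convex potentials?
2. What is the exact optimum without padding?
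3. How much of the gain survives an upper bound on the curvature or on the control cost?

## Appendix A: Green Function Estimates for a Convex Potential

We prove Lemma 6. Call a positive function $f$ *$\kappa$-log-concave* if $\log f+\kappa|x|^2/2$ is concave. We use two facts from Brascamp and Lieb [13]:

- The convolution of a $(1/a)$-log-concave function with $\gamma_h$ is $1/(a+h)$-log-concave.
- A $\kappa$-log-concave probability density satisfies $\mathrm{Var}(\psi)\le\kappa^{-1}\mathbb E|\nabla\psi|^2$.

Let $h=(1-t)/n$ and define

$$G_1(x,y)=\gamma_h(x-y),\qquad G_{k+1}(x,y)=\int\gamma_h(x-v)\,e^{-hW(1-kh,v)}\,G_k(v,y)\,dv.$$

The first fact shows inductively that $G_k(\cdot,y)$ is $1/(kh)$-log-concave. We claim that $\psi_k=\log G_k(\cdot,y)-\log G_k(\cdot,y')$ is Lipschitz with constant $|y-y'|/(kh)$. This is clear for $k=1$.

For the induction step, fix $x$. For $\theta\in[0,1]$, let $m_\theta$ be the mean of

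$$\nu_\theta(dv)\propto\gamma_h(x-v)\,e^{-hW(1-kh,v)}\,G_k(v,y)^\theta\,G_k(v,y')^{1-\theta}\,dv.$$

Each $\nu_\theta$ is $\kappa$-log-concave with $\kappa=(k+1)/(kh)$. For a unit vector $e$, the second fact and Cauchy–Schwarz give

$$\Big|\frac{d}{d\theta}\,e\cdot m_\theta\Big|=\big|\mathrm{Cov}_{\nu_\theta}(e\cdot v,\psi_k(v))\big|\le\frac1\kappa\cdot\frac{|y-y'|}{kh}=\frac{|y-y'|}{k+1}.$$

Since $\nabla\psi_{k+1}(x)=(m_1-m_0)/h$, the claim follows.

Finally,

$$G_n(x,y)=\gamma_{1-t}(x-y)\,\mathbb E\exp\Big(-h\sum_{k=1}^{n-1}W\big(1-kh,b(1-kh)\big)\Big).$$

Because $W\ge-C(1+|x|)$, dominated convergence gives $G_n(x,y)\to G(t,x;y)$. Both the concavity bound and the Lipschitz bound pass to pointwise limits. ∎

## Appendix B: A Time-Independent Potential

Let $\beta\ge0$. Then $\theta(r)=q(1-r)/q(0)$ is a smooth increasing diffeomorphism of $[0,1]$. By (1), a harmonic coordinate ending at $L$ equals $L\theta(r)+\zeta(r)$, where the law of $\zeta$ does not depend on $L$. For large $L$ this coordinate serves as a clock.

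Take $W$ from (11), constructed with error $\varepsilon/2$. Write $\chi_m=\tilde\chi_m\circ\theta$ with nonnegative $\tilde\chi_m\in C_c^\infty(\mathbb R)$. For $\Lambda\ge4$, put

$$W^\sharp(x,\xi)=\sum_m\tilde\chi_m(\xi)\tilde f_m(x)+\Lambda^{-5/4}N^2,\qquad N=|x|^2+\Lambda\xi^2+\Lambda.$$

In the direction $(v,\eta)$, the Hessian of the sum is at least $-C|v||\eta|-C(1+|x|)\eta^2$, with $C$ independent of $\Lambda$. We have $N\ge\Lambda$ and $N\ge\sqrt\Lambda\,(1+|x|)$. So the Hessian of the last term is at least

$$4\Lambda^{-5/4}N\big(|v|^2+\Lambda\eta^2\big)\ge4\Lambda^{1/4}|v||\eta|+2\Lambda^{1/4}(1+|x|)\eta^2.$$

Thus $W^\sharp$ is convex for large $\Lambda$, and

$$V(x,x_0)=\tfrac\beta2\big(|x|^2+x_0^2\big)+W^\sharp(x,x_0/L)$$

is time-independent and $\beta$-convex.

Pin $x_0(1)=L$ and let $L\to\infty$. Then $x_0(r)/L\to\theta(r)$ uniformly, almost surely. Up to a constant factor, the weight in (2) converges to that of

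$$W(r,x)+\Lambda^{-5/4}|x|^4+2\Lambda^{-1/4}\big(1+\theta(r)^2\big)|x|^2.$$

The last two terms vanish as $\Lambda\to\infty$. In both limits the weights are dominated by $e^{C(1+\sup|x|)}$.

Hence, for each $y$, the law of $(x,\zeta)$ converges in total variation to the product of the bridge built from (11) and the law of $\zeta$. By bounded convergence in $y$, taking $\Lambda$ large and then $L$ large makes the additional average error at most $\varepsilon/2$. This completes the proof of Theorem 2. ∎
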